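# How Many Visits per Subject Are Needed to Learn the Change Rates of Functional Data?

Claude

*Autonomous unpublished manuscript*

This paper determines which features of the derivatives of a random curve can be learned when each subject is measured only $m$ times, and how fast. The question arises from the bandwidth selector of Kong et al. (2026, Supplement, Section S3). That selector needs quantities such as $E[\{\Phi^{(1)}(s)\}^2\Phi^2(t)]$, where $\Phi$ is the centered curve, and it computes them by smoothing single measurements or pairs. We attach to every such quantity an integer, its *visit number*, defined through the minors of a Hankel matrix. This integer is the least number of visits that identifies the quantity. For moments, it is also the dimension in the minimax rate. For example, two visits determine the conditional variance of the acceleration given the position and velocity, although a second difference takes three. They do not determine its skewness.

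Section 1 lists the assumptions and discusses earlier work. Section 2 states the identification theorem, and Section 3 draws two corollaries. Section 4 gives the minimax rate and an online estimator that attains it. Section 5 contains three lemmas, and Sections 6–8 contain the remaining proofs.

## 1. Assumptions

We observe
$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,m.$$
Write $X=\mu+\Phi$, where $\mu$ is the mean function, and let $\gamma$ be the covariance function.

**Assumption 1.** (Time points and noise)

(1.1) *The $X_i$, $T_{ij}$ and $\epsilon_{ij}$ are mutually independent copies of $X$, $T$ and $\epsilon$. The unknown density $f$ of $T$ on $[0,1]$ satisfies $0<m_f\le f\le M_f<\infty$.*

(1.2) *The noise has mean zero and finite moments of all orders. Its law is unknown if $m\ge2$ and known if $m=1$.*

**Assumption 2.** (Sample paths)

(2.1) *The paths of $X$ are infinitely differentiable, and $E\exp(\lambda\|X^{(r)}\|_\infty)<\infty$ for all $\lambda>0$ and $r\ge0$.*

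**Assumption 3.** (Uniform bounds for moments of degree $d$)

(3.1) *For $k\le d$, the function $E\{X(s_1)\cdots X(s_k)\}$ has Hölder norm of order $\alpha$ at most $L$. That is, with $p=\lceil\alpha\rceil-1$, its derivatives up to order $p$ are bounded by $L$, and those of order $p$ are $(\alpha-p)$-Hölder with constant $L$.*

(3.2) *$\sup_tE|X(t)|^{2d}\le L$ and $E|\epsilon|^{2d}\le L$.*

**Remark:** Assumption 1 describes the usual random design (Zhang and Wang, 2016). Assumption 2 is qualitative and holds for every Gaussian process with smooth paths. Assumption 3 is used only for rates. When $d=2$ and $\alpha=3$, condition (3.1) corresponds to the smoothness that Kong et al. (2026) impose on $\mu$ and $\gamma$.

Derivative estimation for functional data has concentrated on the first two moments (Liu and Müller, 2009; Müller and Yao, 2010; Dai et al., 2018; Berger and Holzmann, 2025). With one noiseless observation per subject, the conditional mean of the velocity given the position is known to be identified (Hoderlein and Mammen, 2007). Hermann and Holzmann (2021) identify moments of finitely many random coefficients, again from one observation. In the negative direction, Föllmer et al. (2000) construct non-Brownian processes with Brownian marginals of any given order. The work closest in spirit is the preprint arXiv:2612.09269. There, the allocation of binary replicates to visits governs the identification and the smoothing cost of a latent covariance. To our knowledge, no earlier work characterizes the derivative functionals identified by $m$ visits, or gives minimax rates for derivative moments of arbitrary degree.

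## 2. Identification Theorem

Fix distinct times $t_1,\dots,t_q\in(0,1)$, and collect the Taylor coefficients of $X$ at these times in
$$JX=(a_{l,r}),\qquad a_{l,r}=X^{(r)}(t_l)/r!,\qquad 1\le l\le q,\quad r\ge0.$$
We call $r$ the *order* of $a_{l,r}$. The *weight* of a monomial is the sum of the orders of its factors. Throughout, $F$ is a continuous function of finitely many $a_{l,r}$ with at most polynomial growth, and
$$\theta_F=E\,F(JX).$$
We say that $\theta_F$ is *identified from $m$ visits* if it takes the same value in any two models that satisfy Assumptions 1–2 and give the same law of $(T_{1j},Y_{1j})_{j\le m}$. When $m=1$, the two models must also share the noise law.

Let $\mathcal H(\xi)$ be the block diagonal matrix whose $l$th block is the infinite Hankel matrix
$$(\xi_{l,i+j})_{i,j\ge0}=\begin{pmatrix}\xi_{l,0}&\xi_{l,1}&\xi_{l,2}&\cdots\\ \xi_{l,1}&\xi_{l,2}&\xi_{l,3}&\cdots\\ \vdots&\vdots&\vdots&\end{pmatrix}.$$
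A minor $H$ of size $c$ is the determinant of a $c\times c$ submatrix of $\mathcal H(\xi)$. All its terms have the same degree and the same weight. Substituting $\partial/\partial a_{l,r}$ for $\xi_{l,r}$ gives a differential operator $H(\partial)$, which we apply in the sense of distributions. The *visit number* of $F$ is
$$\kappa(F)=\min\{m\ge0:\ H(\partial)F=0\text{ for every minor }H\text{ of size }m+1\}.$$
It is finite, because only finitely many rows contain a variable on which $F$ depends. By Laplace expansion, all minors of size greater than $\kappa(F)$ annihilate $F$.

**Theorem 1.** *Let $m\ge1$. Then $\theta_F$ is identified from $m$ visits if and only if $m\ge\kappa(F)$. The same holds for $E\,F(J\Phi)$.*

*If $m<\kappa(F)$, there are two mean-zero processes satisfying Assumption 2, one of them Gaussian, that have the same $m$-time marginals and different values of $\theta_F$.*

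## 3. Corollaries for Velocity and Acceleration

In this section $q=1$, and we drop the index $l$. Put $Z_m(t)=(X(t),\dots,X^{(m-1)}(t))$. Divided differences show that the $m$-time marginals determine the law of $Z_m(t)$. The first corollary describes what they determine beyond it.

**Corollary 1.** *With $m$ visits per subject, the following statements hold.*

(i) *For $F=F(a_0,\dots,a_m)$, $\theta_F$ is identified if and only if $F$ is a polynomial of degree at most $m$ in $a_m$, with coefficients depending on $a_0,\dots,a_{m-1}$. Hence the law of $Z_m(t)$ and the first $m$ conditional moments of $X^{(m)}(t)$ given $Z_m(t)$ are identified, while $E[\{X^{(m)}(t)\}^{m+1}]$ is not.*

(ii) *The conditional mean $E\{X^{(r)}(t)\mid Z_m(t)\}$ is identified if and only if $r\le2m-1$.*

(iii) *Every moment $E\prod_iX^{(r_i)}(t)$ with $\sum_ir_i<m(m+1)$ is identified, whatever the number of factors. The bound is sharp.*

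For $m\ge2$, part (i) includes the conditional variance. This has a global consequence.

**Corollary 2.** *Let $m\ge2$. Suppose that almost surely*
$$X^{(m)}(t)=G\{t,Z_m(t)\},\qquad 0\le t\le1,$$
*where $G(t,z)$ is continuous, and locally Lipschitz in $z$ uniformly in $t$. Then $m$ visits determine the law of the whole process $X$ among all models satisfying Assumptions 1–2.*

The competing models are not assumed to solve any differential equation. Thus two visits per subject determine the law of any such population obeying a second-order equation. The statement is false for $m=1$. If $A_1,A_2$ are independent standard normal variables, the constant curve $A_1$ and the curve $A_1\cos t+A_2\sin t$ have the same one-time marginals.

## 4. Minimax Rate and Online Estimation

Let $P$ be a homogeneous polynomial of degree $d$. Write $P=\sum_{w\in\mathcal W}P_w$, where $P_w\ne0$ collects the terms of weight $w$. Put $\kappa_w=\kappa(P_w)$ and $\bar w=\max\mathcal W$. Since each minor has a single weight, $\kappa(P)=\max_w\kappa_w$.

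**Theorem 2.** *Suppose that $1\le\bar w<\alpha$, and let $\mathcal P$ be the class of models satisfying Assumptions 1–3. For all large $N$ and all $m\ge\max\{2,\kappa(P)\}$,*
$$\inf_{\hat\theta}\sup_{\mathcal P}E(\hat\theta-\theta_P)^2\ \asymp\ \max_{w\in\mathcal W}\,(N\bar m^{\kappa_w})^{-2(\alpha-w)/(2\alpha+\kappa_w)},\qquad \bar m=\min\{m,N^{1/(2\alpha)}\},$$
*with constants independent of $N$ and $m$. A one-pass estimator that keeps a bounded number of running sums attains this rate. If $d\ge2$, the same conclusions hold for $E\,P(J\Phi)$.*

The degree $d$ does not enter the rate directly. Although $\theta_P$ is a combination of derivatives of a $d$-variate moment function, the effective dimension is the visit number. For instance, that dimension is two for $E[\{X^{(1)}(t)\}^d]$, whatever $d\ge2$.

For $\alpha=3$, $m\le N^{1/6}$ and $s\ne t$, the theorem gives the following values for the quantities used by Kong et al. (2026).

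| Quantity | Visit number | Minimax squared error |
|---|---|---|
| $\gamma^{(1,0)}(t,t)$ | 1 | $(Nm)^{-4/7}$ |
| $\gamma^{(1,0)}(s,t)$ | 2 | $(Nm^2)^{-1/2}$ |
| $\gamma^{(1,1)}(t,t)$ | 2 | $(Nm^2)^{-1/4}$ |
| $E\{\Phi(s)\Phi^{(1)}(s)\Phi^2(t)\}$ | 2 | $(Nm^2)^{-1/2}$ |
| $E[\{\Phi^{(1)}(s)\}^2\Phi^2(t)]$ | 3 | $(Nm^3)^{-2/9}$ |

The upper bounds on these visit numbers follow from Lemma A.1 below and the identities $\Phi\Phi^{(1)}=(\Phi^2)^{(1)}/2$ and $\{\Phi^{(1)}\}^2=(\Phi^2)^{(2)}/2-\Phi\Phi^{(2)}$. The lower bounds follow by taking, in each block, one of the minors $\xi_0$, $\xi_1$ and $\xi_0\xi_2-\xi_1^2$.

The first row shows that the bivariate rate $(Nm^2)^{-1/2}$ of their Corollary A.1(i) is not optimal on the diagonal. Smoothing squared residuals, as in their pilot step (c.4), is the right approach there. On the other hand, their steps (c.3) and (d.4) seek the third and fifth quantities by pooled smoothing of single measurements and of pairs, respectively. By Theorem 1, those quantities are not functions of the corresponding marginals, so each step needs one more visit per response.

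To define the estimator, let $\mathbf k=(k_1,\dots,k_c)$ have nonnegative integer entries, and put
$$M_{\mathbf k}(s)=E\prod_{v=1}^cX(s_v)^{k_v},\qquad g_{\mathbf k}(s)=E\prod_{v=1}^c\{X(s_v)+\epsilon_v\}^{k_v},$$
where the $\epsilon_v$ are independent copies of $\epsilon$. For $c\le m$, $g_{\mathbf k}$ is the regression function of $\prod_vY_{iv}^{k_v}$ on $(T_{i1},\dots,T_{ic})$.

(a) *Reduction.* By Lemmas A.1 and A.2 and identity (2) below, $\theta_P$ is a known polynomial in finitely many numbers of two kinds, all with $\sum_vk_v\le d$:

- (a.1) Taylor coefficients of order $w\in\mathcal W$ of functions $g_{\mathbf k}$ with $c\le\kappa_w$, at points of $\{t_1,\dots,t_q\}^c$;
- (a.2) values of bivariate functions $g_{\mathbf k}$ at $(t_1,t_1)$.

(b) *Smoothing.* Consider a $c$-variate $g_{\mathbf k}$, a point $\tau$ and a set of $n$ subjects. Use the bandwidth
$$h=h_c(n)=\max\{(nm^c)^{-1/(2\alpha+c)},\ n^{-1/(2\alpha)}\}.$$
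Let $z(u)$ list the monomials in $u\in\mathbb R^c$ of degree at most $p$. For each subject $i$ and ordered tuple $(j_1,\dots,j_c)$ of distinct visits, put $U=((T_{ij_v}-\tau_v)/h)_{v\le c}$. Let $\hat Q$ and $\hat V$ be the averages, over subjects and tuples, of
$$h^{-c}I(\|U\|_\infty\le1)z(U)z(U)^\top\qquad\text{and}\qquad h^{-c}I(\|U\|_\infty\le1)z(U)\prod_vY_{ij_v}^{k_v}.$$
Let $\lambda_0=m_f^c\lambda_{\min}(\int_{[-1,1]^c}zz^\top du)$. Set $\hat\beta=\hat Q^{-1}\hat V$ if $\lambda_{\min}(\hat Q)\ge\lambda_0/2$, and $\hat\beta=0$ otherwise. Estimate a coefficient of order $w$ by $h^{-w}$ times the matching entry of $\hat\beta$. Truncate it to a fixed bounded interval containing all values allowed by Assumption 3, and substitute it into (a).

(c) *Updating.* For $n=1,2,4,\dots$, accumulate the sums in (b) over the block of subjects $n,\dots,2n-1$. Always report the estimate from the last completed block. After $N$ subjects, that block has size $n\in(N/4,N]$.

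Theorem 2 treats $\alpha$ as known and concerns polynomial functionals. Its lower bounds use non-Gaussian curves, and its rate for $m>N^{1/(2\alpha)}$ reflects that (3.2) bounds only $2d$ moments. Smaller classes may permit faster rates.

## 5. Lemmas A.1–A.3 and Their Proofs

One observation is used twice. Given $l_j\in\{1,\dots,q\}$ and real $\lambda_j,u_j$ for $j=1,\dots,c$, we have
$$\xi_{l,r}=\sum_{j:\,l_j=l}\lambda_ju_j^r\quad\Longrightarrow\quad\operatorname{rank}\mathcal H(\xi)\le c.\tag{1}$$
Indeed, $\mathcal H(\xi)=\sum_j\lambda_jv_jv_j^\top$, where $v_j$ has entries $1,u_j,u_j^2,\dots$ in block $l_j$ and zeros elsewhere.

For $k\ge1$, let $B_{l,k,w}(a)$ be the coefficient of $u^w$ in $(\sum_ra_{l,r}u^r)^k$. We call it a *one-visit polynomial*. It has degree $k$ and weight $w$, and $B_{l,k,w}(JX)=(X^k)^{(w)}(t_l)/w!$. Differentiating under the expectation, as Assumption 2 permits, gives
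$$E\prod_{v=1}^cB_{l_v,k_v,w_v}(JX)=\frac{M_{\mathbf k}^{(w_1,\dots,w_c)}(t_{l_1},\dots,t_{l_c})}{w_1!\cdots w_c!}.\tag{2}$$

**Lemma A.1.** *A polynomial $P$ satisfies $\kappa(P)\le m$ if and only if it is a linear combination of products of at most $m$ one-visit polynomials. If $P$ has a single degree and weight, the products can be taken to have that degree and weight.*

For $q=1$, this is the dual form of the classical fact that Hankel minors generate the ideals of the secant varieties of the rational normal curve. The proof below is a self-contained version of the Gröbner basis argument for that fact (Conca, 1998; Sturmfels and Sullivant, 2006).

*Proof.* Take $\xi$ as in (1) with $c=m$, and let $H$ be a minor of size $m+1$. For $R$ large enough,
$$H(\partial)\exp\Big(\sum_{j=1}^m\lambda_j\sum_{r\le R}a_{l_j,r}u_j^r\Big)=H(\xi)\exp\Big(\sum_{j=1}^m\lambda_j\sum_{r\le R}a_{l_j,r}u_j^r\Big)=0.$$
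Comparing coefficients of $\prod_j\lambda_j^{k_j}u_j^{w_j}$ shows that $H(\partial)$ annihilates every product of at most $m$ one-visit polynomials.

Conversely, let $\kappa(P)\le m$. Since each minor has a single degree and weight, we may assume the same of $P$. Define the *spread* of a monomial as the sum of the squared orders of its factors. List the finitely many monomials of the given degree and weight by increasing spread, breaking ties arbitrarily. Let $a^\rho$ be the first one that occurs in $P$.

Group the factors of $a^\rho$ as follows. For each $l$, let $r_{l,0}$ be the smallest order present, and put all factors of orders $r_{l,0}$ and $r_{l,0}+1$ into one group. Repeat with the remaining factors. This gives $c_l$ groups, whose smallest orders $r_{l,0},\dots,r_{l,c_l-1}$ increase by at least two at each step. Put $c=\sum_lc_l$.

We first show that $c\le m$. In block $l$, select the rows $0,\dots,c_l-1$ and the columns $r_{l,j}-j$ for $0\le j<c_l$. These columns are nonnegative and strictly increasing. The resulting minor $H$ has size $c$, and its diagonal term $\prod_{l,j}\xi_{l,r_{l,j}}$ divides $\xi^\rho$. By the rearrangement inequality, every other term has strictly smaller spread. Hence some monomial multiple of $H$ equals $\xi^\rho$ plus terms of smaller spread.

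Apply the corresponding operator to $P$. Monomials of smaller spread do not occur in $P$, so the result is $\rho!$ times the coefficient of $a^\rho$, which is nonzero. Thus $H(\partial)P\ne0$, and $c\le m$.

Now consider a group in block $l$, with degree $k$ and weight $w$. Among $k$ integers with sum $w$, the sum of squares is smallest exactly when they differ by at most one. The group is therefore the unique monomial of least spread in $B_{l,k,w}$, and it has a positive coefficient there. The product of these $c$ one-visit polynomials is a positive multiple of $a^\rho$ plus terms of larger spread.

Subtract the multiple of this product that removes $a^\rho$ from $P$. By the first part of the proof, the remainder still has visit number at most $m$, and its first monomial comes later in the list. Repeating the step reduces $P$ to zero. $\square$

For example, with the index $l$ dropped, the reduction gives
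$$3a_1a_2^2=B_{3,5}-3B_{2,2}B_{1,3}-3B_{2,1}B_{1,4}-3B_{2,0}B_{1,5}.$$
By (2), this expresses $E[X^{(1)}(t)\{X^{(2)}(t)\}^2]$ through two-time moments.

The next lemma removes the noise. It is a moment version of the repeated-measurement argument of Kotlarski (1967).

**Lemma A.2.** *Let $\sigma_k=E\epsilon^k$ and $\sum_vk_v\le d$. Then $M_{\mathbf k}$ is a linear combination of the $g_{\mathbf j}$ with $\mathbf j\le\mathbf k$, and the coefficients are polynomials in $\sigma_2,\dots,\sigma_d$. Each $\sigma_k$ is a polynomial in the numbers $g_{(j,0)}(t_1,t_1)$ and $g_{(j-1,1)}(t_1,t_1)$, $1\le j\le k$. Under Assumption 3, $g_{\mathbf k}$ has bounded Hölder norm of order $\alpha$.*

*Proof.* The binomial theorem gives
$$g_{\mathbf k}=\sum_{\mathbf j\le\mathbf k}M_{\mathbf j}\prod_v\binom{k_v}{j_v}\sigma_{k_v-j_v}.$$
This system is triangular with unit diagonal, which proves the first claim. It also proves the last, because each $M_{\mathbf j}$ is obtained from a function in (3.1) by repeating arguments.

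Put $\nu_j=EX(t_1)^j$. At the point $(t_1,t_1)$,
$$g_{(k,0)}-g_{(k-1,1)}=\sigma_k+\sum_{j=1}^{k-1}\binom{k-1}{j}\nu_j\sigma_{k-j},\qquad g_{(k,0)}=\nu_k+\sum_{j=0}^{k-1}\binom kj\nu_j\sigma_{k-j}.$$
Solving for $\sigma_k$ and then $\nu_k$, inductively in $k$, proves the second claim. $\square$

For the last lemma, fix $R$ and a smooth function $\chi$ that is supported in $[-1,1]$ and equals one near zero. Take $h$ so small that the windows $[t_l-h,t_l+h]$ are disjoint and lie in $[0,1]$. For $a\in\mathbb R^{q(R+1)}$, define
$$x_{a,h}(t)=\sum_{l=1}^q\chi\Big(\frac{t-t_l}h\Big)\sum_{r=0}^Ra_{l,r}\Big(\frac{t-t_l}h\Big)^r.$$
Its Taylor coefficients at $t_l$ are $h^{-r}a_{l,r}$ for $r\le R$.

**Lemma A.3.** *Let $H$ be a minor of size $c\ge1$ involving only orders up to $R$. Let $\phi$ be smooth with compact support, and let $\psi_0$ be a probability density bounded away from zero on that support. For small $\delta>0$,*
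$$\psi_1=\psi_0+\delta H(\partial)\phi$$
*is a probability density. If $A_0\sim\psi_0$ and $A_1\sim\psi_1$, then $x_{A_0,h}$ and $x_{A_1,h}$ have the same joint law at any $c-1$ times.*

The device of multiplying a Fourier transform by a polynomial comes from counterexamples to Cramér–Wold type statements; see Bélisle et al. (1997).

*Proof.* The function $H(\partial)\phi$ is bounded, vanishes outside the support of $\phi$, and integrates to zero. This gives the first claim.

A linear combination of $c-1$ values of $x_{a,h}$ has the form $\langle\xi,a\rangle$, where $\xi$ is as in (1) with at most $c-1$ terms. Hence $H(\xi)=0$, and
$$\int e^{\mathrm i\langle\xi,a\rangle}H(\partial)\phi(a)\,da=(-\mathrm i)^cH(\xi)\int e^{\mathrm i\langle\xi,a\rangle}\phi(a)\,da=0.$$
The two joint characteristic functions therefore agree. $\square$

## 6. Proof of Theorem 1

*Sufficiency.* Let $m\ge\kappa(F)$. The law of the data determines every $g_{\mathbf k}$ with $c\le m$ almost everywhere, and hence everywhere by continuity. It then determines the corresponding $M_{\mathbf k}$ by Lemma A.2, using the known noise law when $m=1$. Lemma A.1 and (2) now show that $\theta_F$ is identified if $F$ is a polynomial.

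For general $F$, choose a real Schwartz function $K$ with integral one and compactly supported Fourier transform. For $0<\eta\le1$, put
$$F_\eta(a)=\int F(a-\eta y)K(y)\,dy.$$
Every minor of size $m+1$ annihilates $F_\eta$. The Fourier transform of $F_\eta$ has compact support, so by the Paley–Wiener–Schwartz theorem $F_\eta$ extends to an entire function with $|F_\eta(z)|\le C_\eta e^{C_\eta|z|}$.

Write $F_\eta=\sum_kF_{\eta,k}$, where $F_{\eta,k}$ is the homogeneous Taylor term of degree $k$. The minors are homogeneous, so they annihilate each $F_{\eta,k}$. Hence each $E\,F_{\eta,k}(JX)$ is identified. Cauchy's estimate for $z\mapsto F_\eta(za)$ on the circle $|z|=2$ gives
$$|F_{\eta,k}(a)|\le C_\eta2^{-k}e^{2C_\eta|a|}.$$
By Assumption 2 we may sum the expectations, so $E\,F_\eta(JX)$ is identified. As $\eta\to0$, $F_\eta\to F$ pointwise under a common polynomial bound. Dominated convergence shows that $\theta_F$ is identified.

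The process $\Phi$ also satisfies Assumption 2, and its $c$-time moments are polynomials in those of $X$. The same argument therefore identifies $E\,F(J\Phi)$.

*Necessity.* Let $m<\kappa(F)$, and choose a minor $H$ of size $m+1$ with $H(\partial)F\ne0$. Take $R$ large enough to cover the variables of $F$ and $H$, and fix an admissible $h$. Put $F^h(a)=F(Jx_{a,h})$. Since $H$ has a single weight, $H(\partial)F^h\ne0$. There is thus a test function $\phi$ with $\int F^hH(\partial)\phi\ne0$.

Apply Lemma A.3 with $\psi_0$ the standard normal density. The process $x_{A_0,h}$ is Gaussian. Both processes satisfy Assumption 2, because $\psi_1=\psi_0$ outside a compact set. They have the same $m$-time marginals, so both have mean zero, and they give the same law of the data under any common design and noise. Their values of $\theta_F$ differ by $\delta\int F^hH(\partial)\phi\ne0$. $\square$

## 7. Proofs of Corollaries 1 and 2

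For Corollary 1(i), we may set $\xi_r=0$ for $r>m$. Only the rows and columns $0,\dots,m$ of $\mathcal H(\xi)$ remain nonzero, and their determinant is $\pm\xi_m^{m+1}$. By Theorem 1, identification is equivalent to $\partial^{m+1}F/\partial a_m^{m+1}=0$, which is the stated condition. To obtain the conditional moments, take $F=a_m^j\zeta(a_0,\dots,a_{m-1})$ with $0\le j\le m$ and $\zeta$ bounded and continuous.

For (ii), the case $r<m$ is trivial. Let $m\le r\le2m-1$ and $F=a_r\zeta(a_0,\dots,a_{m-1})$. In a minor of size $m+1$, the last row and the last column both have index at least $m$. Each term therefore contains either two factors of order at least $m$, or one factor of order at least $2m$. In both cases the term annihilates $F$.

For $r\ge2m$, select the rows $0,\dots,m$ and the columns $0,\dots,m-1,r-m$. The variable $\xi_r$ occurs only in the last corner, and its cofactor contains $\xi_{m-1}^m$ with coefficient $\pm1$. This minor does not annihilate $a_ra_{m-1}^m$. Since the law of $Z_m(t)$ is identified, the conditional mean cannot be.

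For (iii), a minor of size $m+1$ has weight at least $2(0+1+\dots+m)=m(m+1)$. It annihilates every monomial of smaller weight. By (i), the monomial $a_m^{m+1}$ shows that the bound is sharp.

For Corollary 2, let $X^*$ come from another model with the same law of the data. Fix $t\in(0,1)$ and a continuous $\zeta\ge0$ with compact support. Since $m\ge2$, Corollary 1(i) gives
$$E\Big(\zeta\{Z_m^*(t)\}\big[X^{*(m)}(t)-G\{t,Z_m^*(t)\}\big]^2\Big)=0.$$
Let $\zeta$ increase to one. Almost surely, $X^*$ then solves the equation at all rational $t$, and hence everywhere by continuity. Also, $Z_m^*(1/2)$ and $Z_m(1/2)$ have the same law. By uniqueness and continuous dependence for the differential equation, both processes are the same measurable function of their state at $1/2$. Their laws therefore agree. $\square$

## 8. Proof of Theorem 2

Constants $C$ do not depend on $N$ or $m$. Write
$$h_c=h_c(N)=(N\bar m^c)^{-1/(2\alpha+c)},$$
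so that the claimed rate is $\max_wh_{\kappa_w}^{2(\alpha-w)}$. Since $\bar mh_c=(\bar m^{2\alpha}/N)^{1/(2\alpha+c)}\le1$, the bandwidth $h_c$ is nondecreasing in $c$. It tends to zero uniformly in $m$, and $h_c(n)\asymp h_c$ for $N/4<n\le N$.

*Upper bound.* Consider one smoother in step (b). Take two tuples from the same subject that together involve $v$ distinct visits, where $c\le v\le2c$. Both indicators equal one with probability at most $(2M_fh)^v$, and there are at most $Cm^v$ such pairs. The number of tuples is at least $(m/c)^c$. By (3.2) and Hölder's inequality, the responses have bounded second moments given the visit times. Each entry of $\hat Q$ and $\hat V$ thus has variance at most
$$\frac Cn\sum_{v=c}^{2c}(mh)^{v-2c}\le\frac Cn\{1+(mh)^{-c}\}\le Ch^{2\alpha}.\tag{3}$$

Let $\beta$ be the vector of Taylor coefficients of $u\mapsto g_{\mathbf k}(\tau+hu)$ up to degree $p$. By Lemma A.2, $\|\beta\|\le C$ and $|g_{\mathbf k}(\tau+hu)-z(u)^\top\beta|\le Ch^\alpha$ on $[-1,1]^c$. Together with (3), this gives
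$$E\|\hat V-\hat Q\beta\|^2\le Ch^{2\alpha}.$$
Moreover, $\lambda_{\min}(E\hat Q)\ge\lambda_0$. By (3) and Chebyshev's inequality, $\lambda_{\min}(\hat Q)<\lambda_0/2$ with probability at most $Ch^{2\alpha}$. On that event the error is $\|\beta\|\le C$, and outside it $\hat\beta-\beta=\hat Q^{-1}(\hat V-\hat Q\beta)$. Hence $E\|\hat\beta-\beta\|^2\le Ch^{2\alpha}$.

Each number in (a.1) is therefore estimated with mean squared error at most $Ch_c^{2(\alpha-w)}\le Ch_{\kappa_w}^{2(\alpha-w)}$. For (a.2) the bound is $Ch_2^{2\alpha}$. Since $\alpha/(2\alpha+2)>(\alpha-1)/(2\alpha+1)$ and $\bar w\ge1$,
$$h_2^\alpha=(N\bar m^2)^{-\alpha/(2\alpha+2)}\le(N\bar m)^{-(\alpha-1)/(2\alpha+1)}=h_1^{\alpha-1}\le h_{\kappa_{\bar w}}^{\alpha-\bar w}.$$
Truncation does not increase these errors, and the polynomial in step (a) is Lipschitz on bounded sets. This proves the upper bound. The number of running sums depends only on $P$ and $\alpha$.

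For the centered functional, Taylor's formula gives
$$E\,P(J\Phi)=\sum_\rho\frac{(-J\mu)^\rho}{\rho!}\,E\{\partial^\rho P(JX)\}.\tag{4}$$
Each $\partial^\rho P_w$ has weight at most $w$ and visit number at most $\kappa_w$. The coordinates of $J\mu$ that occur are Taylor coefficients of $g_{(1)}$ of order at most $\bar w$. The preceding bounds apply to all of these quantities, so substitution into (4) attains the same rate.

*Lower bound for $m\le N^{1/(2\alpha)}$.* In both lower bounds we take $f\equiv1$ and $\epsilon\sim N(0,\sigma^2)$, with $\sigma>0$ fixed and small enough for (3.2). We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two laws of the sample have Kullback–Leibler divergence at most one, or total variation distance at most $1/2$, then the minimax risk is at least a constant times the squared difference of their targets.

Fix $w\in\mathcal W$, and put $c=\kappa_w$ and $h=h_c$. Then $mh\le1$ and $Nh^{2\alpha}(mh)^c=1$. Choose a minor $H$ of size $c$ with $H(\partial)P_w\ne0$, and take $R$ large enough to cover $P$ and $H$. Choose a test function $\phi$ with $\int P_wH(\partial)\phi\ne0$. Apply Lemma A.3 with $\psi_0$ uniform on a ball containing the support of $\phi$. None of these choices depends on $h$. The two hypotheses are
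$$X^{[e]}=\zeta\,x_{A_e,h},\qquad e=0,1,$$
where $\zeta$ is an independent Bernoulli variable with success probability $\pi=\pi_0h^\alpha\le1/2$.

The paths are uniformly bounded and satisfy Assumption 2. Their moment functions have Hölder norm at most $C\pi h^{-\alpha}=C\pi_0$, and their $2d$th moments are at most $C\pi_0$. Both models thus lie in $\mathcal P$ when $\pi_0$ is small. Their targets differ by
$$\pi\delta\sum_{w'\in\mathcal W}h^{-w'}\int P_{w'}H(\partial)\phi.$$
The sum is a fixed nonzero polynomial in $1/h$ of degree at least $w$. For large $N$, the difference is therefore at least a constant times $h^{\alpha-w}$ in absolute value.

Now condition on the visit times of one subject, and suppose that $v$ of them fall in the windows. The other responses are pure noise under both hypotheses. If $v<c$, the two conditional laws coincide by Lemma A.3. Otherwise the $v$ responses have density $(1-\pi)\varphi+\pi\omega_e$. Here $\varphi$ is the $N(0,\sigma^2I_v)$ density, and $\omega_e$ is a mixture of shifts of $\varphi$ that are uniformly bounded in each coordinate. Jensen's inequality gives $\int\omega_e^2/\varphi\le\exp(Cv)$. The conditional chi-squared divergence is thus at most
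$$\frac{\pi^2}{1-\pi}\int\frac{(\omega_1-\omega_0)^2}{\varphi}\le4\pi^2\exp(Cv).$$
Exactly $v$ visits fall in the windows with probability at most $(2qmh)^v/v!$. The Kullback–Leibler divergence of the whole sample is consequently at most
$$4N\pi^2\sum_{v\ge c}\frac{\{2q\exp(C)\,mh\}^v}{v!}\le C\pi_0^2Nh^{2\alpha}(mh)^c=C\pi_0^2.$$
For small $\pi_0$, Le Cam's bound gives a risk of order at least $h_{\kappa_w}^{2(\alpha-w)}$. It remains only to maximize over $w$.

If $d\ge2$, each term of (4) with $\rho\ne0$ contains at least two factors $\pi$ under these hypotheses. Centering then changes the targets by $O(\pi^2h^{-\bar w})=o(h^\alpha)$, so the same lower bound holds for $E\,P(J\Phi)$.

*Lower bound for $m>N^{1/(2\alpha)}$.* Put $h=N^{-1/(2\alpha)}$, so that the claimed rate is $h^{2(\alpha-\bar w)}$. Fix $a$ with $P_{\bar w}(a)\ne0$. Compare $X^{[0]}=0$ with $X^{[1]}=\zeta b\,x_{a,h}$, where $\zeta$ has success probability $\pi=1/(2N)$ and $b=b_0N^{1/(2d)}$.

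For $b_0\le1$, we have $\pi b^{2d}\le b_0$ and $\pi b^kh^{-\alpha}\le b_0$ for $1\le k\le d$. Both models therefore lie in $\mathcal P$ when $b_0$ is small. The total variation distance between the samples is at most $N\pi=1/2$. For large $N$, the targets differ in absolute value by
$$\pi b^d\Big|\sum_{w\in\mathcal W}h^{-w}P_w(a)\Big|\asymp N^{-1/2}h^{-\bar w}=h^{\alpha-\bar w}.$$
Centering replaces the factor $\pi$ by $E(\zeta-\pi)^d$, which equals $\pi\{1+o(1)\}$ when $d\ge2$. Le Cam's bound gives the required rate in both cases. $\square$
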